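# The Price of Robustness in Learning First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order method tuned on quadratic instances can fail on other convex problems. We show that removing this risk costs only a constant factor in the number of steps. Every fixed-step method with $K$ steps can be converted into a fixed-step method with $8K$ steps that is at least as accurate on each quadratic instance. The worst case of the new method over all composite convex problems is at most the worst case of the original over one-dimensional quadratics. The conversion runs two copies of the proximal gradient method and rotates their momenta into each other. For smooth problems and guarantees of order $1/K^2$, we find the exact price. Any factor above $\sqrt2$ suffices to match the original method up to $O(1/K^3)$, and no factor below $\sqrt2$ does. As a consequence, on quadratic training data, one convex program in $K$ variables yields an $8K$-step method whose distributionally robust risk is no larger than that of any $K$-step method.

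## 1 Introduction

Control, imaging, and statistical estimation often require solving many similar convex problems under a tight iteration budget. First-order methods become considerably faster on such a family when their step sizes and momentum coefficients are fitted to sample instances. This is the setting of learning to optimize (L2O) [2].

The fitting is best understood on quadratic instances. There a method acts through a single polynomial, and the best polynomial for a given distribution solves a least-squares problem [3]. The resulting methods are fragile. The heavy-ball method tuned for quadratics can cycle on smooth strongly convex functions [4]. Gradient descent with Chebyshev steps has error $O(1/K^2)$ on quadratics, a rate that no schedule of positive step sizes attains on smooth convex functions [5, 6].

The performance estimation problem (PEP) [7, 8] detects such failures by computing the worst case of a method with a semidefinite program (SDP). Sambharya et al. [9] add this worst case to the training loss. Ranjan, Park, and Stellato [1] minimize a distributionally robust version of it, called DR-L2O, which moves from empirical risk minimization to worst-case design as a radius grows. Both approaches solve a nonconvex problem with an SDP inside every training step. They leave a basic question open: *how much of the speed of a learned method must be given up to make it safe on the whole convex class?*

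In this work, we answer the question for quadratic training instances, with no assumption on their spectra. Up to a constant factor in the budget, one-dimensional quadratics are the only obstruction to robustness. Appendix A discusses earlier work and the origin of our tools. We make three contributions.

1. **Robust realization.** Two coupled proximal gradient sequences realize any polynomial, up to a damping factor, and never amplify the objective gap more than that polynomial does on quadratics (Theorem 1). This gives the conversion with $8K$ steps (Theorem 2).

2. **The exact price.** On smooth problems, at accuracy $o(1/K^2)$, the threshold for the factor is $\sqrt2$ (Theorem 3).

3. **Learning by convex optimization.** A convex program yields a method that competes with the global optimum of the robust learning problem (Theorem 4), with a finite-sample guarantee polynomial in $K$ (Theorem 5). Propositions 2 and 3 show what extends to nonquadratic instances and what does not.

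## 2 Fixed-step methods and their worst cases

### 2.1 Instances and algorithms

An *instance* $z=(f,h,x^0)$ asks to minimize $F=f+h$ over $\mathbf R^d$, where $d$ is arbitrary. The function $f$ is convex with $1$-Lipschitz gradient, and $h$ is closed, proper, and convex. Some minimizer $x^\star$ satisfies $\|x^0-x^\star\|\le1$, and $F^\star=F(x^\star)$. Other smoothness constants and radii follow by scaling.

The instance is *smooth* if $h=0$. It is *quadratic* if, in addition, $f(x)=\frac12(x-x^\star)^\top Q(x-x^\star)$ with $0\preceq Q\preceq I$.

Methods access the instance through the map $T(y)=\operatorname{prox}_h(y-\nabla f(y))$. A *fixed-step method* $\theta$ with $K$ steps computes
$$x^{k+1}=x^k-\sum_{i=0}^k\theta^k_i\big(x^i-T(x^i)\big),\qquad k=0,\dots,K-1,$$
with real coefficients chosen in advance. Equivalently, its queries and its output are fixed affine combinations of $x^0$ and earlier values of $T$. On smooth instances, this is the class in [1, Assumption 1], without a box constraint on the coefficients. A step is one call to $T$, and $\Theta_K$ denotes the methods with at most $K$ steps.

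### 2.2 Losses and residual polynomials

The loss is $\ell(\theta,z)=F(x^K)-F^\star$. We write
$$W_Q(\theta)\le W_S(\theta)\le W(\theta)$$
for its suprema over quadratic, smooth, and all instances.

On a quadratic instance, $x^K-x^\star=p_\theta(Q)(x^0-x^\star)$. The *residual polynomial* $p_\theta$ belongs to the set $\mathcal P_K$ of real polynomials of degree at most $K$ with $p(0)=1$. Residual polynomials multiply when methods are run one after another. On quadratic instances, the loss and its supremum depend only on $p=p_\theta$:
$$\ell(p,z)=\tfrac12\|Q^{1/2}p(Q)(x^0-x^\star)\|^2,\qquad W_Q(p)=\tfrac12\max_{\lambda\in[0,1]}\lambda\,p(\lambda)^2 .$$
In particular, $W_Q$ is attained in dimension one. We also set $M(p)=\max_{[0,1]}|p|\ge1$.

We will use the Chebyshev polynomials $\chi_K\in\mathcal P_K$, defined by
$$\chi_K(\sin^2\phi)=\frac{\sin((2K+1)\phi)}{(2K+1)\sin\phi}.$$
They satisfy $M(\chi_K)=1$ and $W_Q(\chi_K)=1/(2(2K+1)^2)$.

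## 3 Robust realization of learned methods

The proofs for this section are in Appendix B.

### 3.1 Two coupled copies

Fix masses $m_1,m_2>0$ and weights $w_1,w_2\ge0$, each pair summing to one. Let $\Gamma=\operatorname{diag}(\sqrt{m_1},\sqrt{m_2})$. Given orthogonal $2\times2$ matrices $O^0,\dots,O^{n-1}$, put $B^k=\Gamma^{-1}O^k\Gamma$. Starting from $x_i^{-1}=x_i^0=x^0$, run $n$ rounds of
$$x_i^{k+1}=T\Big(x_i^k+\sum_{j=1}^2B^k_{ij}\,(x_j^k-x_j^{k-1})\Big),\qquad i=1,2, \tag{2C}$$
and return $\bar x=w_1x_1^n+w_2x_2^n$. The copies share their first query, so the method has $2n-1$ steps. It is safe for every choice of the matrices.

**Proposition 1.** On every instance, (2C) satisfies
$$F(\bar x)-F^\star\le\max_i\frac{w_i}{m_i}\,\big(F(x^0)-F^\star\big).$$

This small family of methods reproduces every polynomial.

**Theorem 1 (Realization).** Let $p\in\mathcal P_K$ have degree $K\ge1$. There are masses, weights, and orthogonal matrices for which (2C) with $2K$ rounds has residual polynomial $(1-\lambda)^Kp(\lambda)$ and satisfies, on every instance,
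$$F(\bar x)-F^\star\le M(p)^2\,\big(F(x^0)-F^\star\big).$$

The constant $M(p)^2$ is exactly the largest factor by which $p$ multiplies the objective gap of a quadratic. The parameters are computed from one spectral factorization and $K$ plane rotations.

**Example 1.** A long gradient step has $p(\lambda)=1-t\lambda$ with $t>2$, so $M(p)=t-1$. Take $m_1=(t-1)^{-2}$ and $w_1=1$, and rotate all momentum into the first copy in the second round. On smooth instances the output is $T(x^0-t\nabla f(x^0))$, the long step followed by a short one.

### 3.2 From quadratics to all convex problems

Given $p\in\mathcal P_K$, let $p^\sharp$ be the following method. It runs $4K+1$ steps of FISTA [11] and then applies the method of Theorem 1 to the result. The second stage is omitted if $p$ is constant.

**Theorem 2 (Transfer).** For every $K\ge1$ and $p\in\mathcal P_K$, the method $p^\sharp$ belongs to $\Theta_{8K}$ and satisfies
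$$\ell(p^\sharp,z)\le\ell(p,z)\quad\text{for every quadratic }z,\qquad\qquad W(p^\sharp)\le W_Q(p).$$

Taking $p=p_\theta$ converts any learned method $\theta$, however badly it behaves outside the quadratic class. The first inequality holds instance by instance, so it preserves means, quantiles, and tail risks under all distributions of quadratics at once. Hence every trade-off between such a risk and robustness *to quadratics* is also available, with $8K$ steps, for robustness *to all composite convex problems*.

**Remark 1 (Strong convexity).** Let $0<\mu<1$ and $\gamma=\max_{[\mu,1]}|p|$. A variant of $p^\sharp$ in $\Theta_{8K}$ satisfies the first inequality of Theorem 2. Whenever $f$ is $\mu$-strongly convex, it multiplies the objective gap by at most $2\gamma^2$.

### 3.3 The exact price of robustness

We now determine the best factor for smooth problems when a lower-order additive error is allowed.

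**Theorem 3.**

(i) For all $C,\delta>0$ there is a constant $C'$ with the following property. If $K\ge1$, $p\in\mathcal P_K$, and $W_Q(p)\le C/K^2$, then some method $\theta$ with at most $(\sqrt2+\delta)K+C'$ steps satisfies
$$W_S(\theta)\le\frac{C'}{K^2},\qquad\quad \ell(\theta,z)\le\ell(p,z)+\frac{C'}{K^3}\quad\text{for every quadratic }z.$$

(ii) Let $c<\sqrt2$. There is no family $\theta_K\in\Theta_{cK}$, indexed by infinitely many $K$, such that $W_S(\theta_K)=O(1/K^2)$ and $\ell(\theta_K,z)\le\ell(\chi_K,z)+o(1/K^2)$ uniformly over quadratic $z$.

Part (ii) also shows that the factor $8$ in Theorem 2 cannot be replaced by a number below $\sqrt2$.

## 4 Guarantees for the learned optimizer

The proofs for this section are in Appendix C.

### 4.1 Robust learning as a convex program

Let $\mathbf P$ be a distribution on quadratic instances, such as an empirical one. The risk is $\mathcal R(\theta,\mathbf P)=\mathbf E_{z\sim\mathbf P}\,\ell(\theta,z)$.

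The Wasserstein ball of [1] lives in a space of Gram matrices that changes with the method and its length. To compare methods of different lengths, we use the total variation ball on instances, which is the Wasserstein ball of the discrete metric. For $0<\varepsilon\le1$, define
$$\mathcal R_\varepsilon(\theta,\mathbf P)=\sup\{\mathcal R(\theta,\mathbf Q):\ \mathrm{TV}(\mathbf Q,\mathbf P)\le\varepsilon\},$$
where $\mathbf Q$ may charge arbitrary composite instances. Consider the problem
$$\underset{p\in\mathcal P_K}{\text{minimize}}\quad\sup_{\mathbf P'}\int\ell(p,z)\,d\mathbf P'(z)+\varepsilon\,W_Q(p), \tag{CVX-L2O}$$
where $\mathbf P'$ ranges over the measures $0\le\mathbf P'\le\mathbf P$ of mass $1-\varepsilon$.

**Theorem 4.** Problem (CVX-L2O) is convex and has a minimizer $p_\varepsilon$. Its optimal value $v$ satisfies
$$\mathcal R_\varepsilon(p_\varepsilon^\sharp,\mathbf P)\ \le\ v\ \le\ \inf_{\theta\in\Theta_K}\mathcal R_\varepsilon(\theta,\mathbf P).$$

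The program has $K$ free variables and contains no PEP. A bound on $W_Q(p)$ is a bound on the univariate polynomial $s\,p(s^2)$ over $[-1,1]$, which linear matrix inequalities of size $O(K)$ express.

### 4.2 Out-of-sample guarantee

Fix a robustness level $\rho\ge W_Q(\chi_K)$. Draw $N$ independent instances from a distribution $\mathbf P$ on quadratics. Let $\hat p$ minimize their average loss over the convex set $\{p\in\mathcal P_K:W_Q(p)\le\rho\}$.

**Theorem 5.** We have $W(\hat p^\sharp)\le\rho$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,
$$\sqrt{\mathcal R(\hat p^\sharp,\mathbf P)}\le\inf_{\theta\in\Theta_K,\ W_Q(\theta)\le\rho}\sqrt{\mathcal R(\theta,\mathbf P)}+2\Delta,$$
where
$$\Delta=\sqrt{\frac\rho N}\left(2+\sqrt{(K+1)\log(1+2\sqrt N)+\log(2/\beta)}\right).$$

For $\rho$ of order $1/K^2$, the term $\Delta^2$ is of order $1/(KN)$ up to logarithms. The radius in [1, Theorem 1] covers nonquadratic data as well, but decays as $N^{-1/q}$ with $q$ of order $K^2$.

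### 4.3 Nonquadratic instances

The speed of the converted method persists on instances that are close to quadratic, either along the trajectory or near the solution.

**Proposition 2.** Let $p\in\mathcal P_K$ have degree $K\ge1$.

(i) Let $z$ be a quadratic instance with objective $f$ and map $T$. Run $p^\sharp$ on another instance with the same initial point, whose map is within distance $\delta$ of $T$ at every query. Its output $x'$ satisfies
$$\sqrt{f(x')}\le\sqrt{\ell(p,z)}+(6K+1)M(p)\,\delta .$$

(ii) Suppose $M(p)=1$ and $F$ has a unique minimizer. Let $x_{j+1}$ be the output of the method of Theorem 1 started at $T(x_j)$. Then $x_j\to x^\star$ from every initial point. If $T$ is differentiable at $x^\star$ with Jacobian $I-Q_\star$, then
$$\limsup_j\|x_j-x^\star\|^{1/j}\le\max_{\lambda\in\operatorname{spec}Q_\star}\big|(1-\lambda)^{K+1}p(\lambda)\big| .$$

For logistic regression, $Q_\star=\nabla^2f(x^\star)$. For LASSO with strict complementarity, the eigenvalues of $Q_\star$ other than $1$ are eigenvalues of the Gram matrix of the active columns. In both cases, a block of $4K$ steps converges globally and keeps the local contraction factor of $p$.

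Exact domination on *all* smooth instances is impossible, whatever the overhead.

**Proposition 3.** For all $n\ge2$ and $\rho>0$, there are a smooth instance $z$ and a method $\theta\in\Theta_3$ with $W_Q(\theta)=1/2$ and $\ell(\theta,z)=0$, such that $\ell(\theta',z)>0$ for every $\theta'\in\Theta_{n-1}$ with $W_S(\theta')<\rho$.

## 5 Conclusion

A fixed-step method learned on quadratics can be protected against all composite convex problems at a constant cost in steps, without function values or run-time tests. For smooth problems at the scale $1/K^2$, that cost is $\sqrt2$. By Proposition 1, the matrices in (2C) can also be trained on arbitrary data while the certificate remains valid, with no SDP in the loop.

The results have limits. The best factor for exact domination lies between $\sqrt2$ and $8$, and we have not determined it. Theorem 4 compares different budgets and uses total variation, so it does not solve the lifted Wasserstein problem of [1] at a fixed horizon. We assume exact arithmetic and report no experiments.

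## Appendix A. Related works

### A.1 Worst-case design

PEP [7, 8] led to the optimized gradient method [13], whose undamped update we use in Lemma 3. Van Scoy and Lessard [14] construct a globally convergent method for twice differentiable, strongly convex functions. Its asymptotic complexity is about $\sqrt2$ times that of the heavy-ball method on quadratics. This is the closest precedent for the constant in Theorem 3. It is an upper bound for one target rate, whereas Theorem 3 treats arbitrary polynomials and includes a lower bound.

### A.2 Learning to optimize with guarantees

The methods of [1, 9] optimize robustness certificates locally, and [10] evaluates them for a given method. Safeguards [15] test progress at run time and switch to a fallback method. They are simple and effective, but they leave the fixed-step class on which these certificates are defined. Martin, Manchester, and Furieri [16] parametrize linearly convergent algorithms through decaying modifications of a baseline. None of these works bounds the number of fixed steps needed to match a given learned method robustly.

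### A.3 Realizations of polynomials

Wang and Wibisono [17] dominate a Chebyshev polynomial by a product of cosines, using one Hamiltonian flow per root. This is the nearest earlier idea to Theorem 1. Applied to the roots $r_k$ of $\chi_K$, it needs total time of order $\sum_kr_k^{-1/2}$, which grows as $K\log K$. Pasechnyuk-Vilensky and Takáč [18] find realizations of the Chebyshev polynomial with optimal sensitivity to additive errors and to first-order changes of the Hessian.

Lemma 1 is a real form of the degree reduction used for lossless filter banks [19] and in quantum signal processing [20, 21, 22]. Completing a bounded polynomial to a unit vector also comes from that literature. The periodization in Lemma 3 is Levitan's classical approximation of entire functions by trigonometric polynomials. Our contribution is to implement these factorizations by oracle calls that dissipate energy on every convex problem.

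## Appendix B. Proofs for Section 3

We use the standard proximal gradient inequality [12, Theorem 10.16]. For all $x$ and $y$,
$$F(T(y))+\tfrac12\|T(y)-x\|^2\le F(x)+\tfrac12\|y-x\|^2. \tag{1}$$

### B.1 Proof of Proposition 1

Let $v_i^k=x_i^k-x_i^{k-1}$ and
$$E^k=\sum_im_i\big(F(x_i^k)-F^\star+\tfrac12\|v_i^k\|^2\big).$$
Orthogonality of $O^k$ gives
$$\sum_im_i\Big\|\sum_jB_{ij}^kv_j^k\Big\|^2=\sum_im_i\|v_i^k\|^2 .$$
Applying (1) to each copy with $x=x_i^k$ therefore gives $E^{k+1}\le E^k$. Also, $E^0=F(x^0)-F^\star$. By convexity,
$$F(\bar x)-F^\star\le\sum_iw_i\big(F(x_i^n)-F^\star\big)\le\max_i\frac{w_i}{m_i}\,E^n .\qquad\blacksquare$$

### B.2 Proof of Theorem 1

For unit vectors $\xi\in\mathbf R^a$ and $\eta\in\mathbf R^b$, let $G_{\xi,\eta}(\psi)$ be the following rotation of pairs $(U,V)\in\mathbf R^a\times\mathbf R^b$. It multiplies the complex number $\xi^\top U-i\,\eta^\top V$ by $e^{i\psi}$ and fixes the components orthogonal to $\xi$ and $\eta$. On the coordinates $(\xi^\top U,\eta^\top V)$, its matrix is
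$$R_\psi=\begin{pmatrix}\cos\psi&\sin\psi\\-\sin\psi&\cos\psi\end{pmatrix}.$$

**Lemma 1.** Let $U(\psi)=\sum_{k=0}^DU_k\cos k\psi\in\mathbf R^a$ and $V(\psi)=\sum_{k=1}^DV_k\sin k\psi\in\mathbf R^b$. Suppose that $(U,V)$ has degree exactly $D$ and that $\|U\|^2+\|V\|^2\equiv1$. Then there are unit vectors $\xi_k,\eta_k$ with
$$(U(\psi),V(\psi))=G_{\xi_D,\eta_D}(\psi)\cdots G_{\xi_1,\eta_1}(\psi)\,(U(0),0).$$

*Proof.* The case $D=0$ is trivial. Let $D\ge1$. The coefficient of $\cos2D\psi$ in $\|U\|^2+\|V\|^2$ vanishes, so $\|U_D\|=\|V_D\|=:r>0$. Put $\xi=U_D/r$ and $\eta=-V_D/r$. Then
$$Z:=\xi^\top U-i\,\eta^\top V=re^{iD\psi}+\sum_{|k|\le D-1}c_ke^{ik\psi}$$
with real $c_k$.

The components orthogonal to $\xi$ and $\eta$ have degree at most $D-1$. Hence $|Z|^2$ has degree at most $2D-2$. Its coefficient of $e^{i(2D-1)\psi}$ is $rc_{1-D}$, so $c_{1-D}=0$. Thus $e^{-i\psi}Z$ has real coefficients and degree at most $D-1$.

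It follows that $G_{\xi,\eta}(-\psi)(U,V)$ is again a cosine–sine pair of unit norm, with the same value at $0$. Its degree is exactly $D-1$, because one rotation raises the degree by at most one. Induction completes the proof. $\blacksquare$

*Proof of Theorem 1.* Write $M=M(p)$.

**Masses.** If $M=1$, take $m=w=(\frac12,\frac12)$. If $M>1$, take $m=(M^{-2},1-M^{-2})$ and $w=(1,0)$. In both cases $\max_iw_i/m_i=M^2$, so Proposition 1 gives the stated inequality. In both cases, $e=\Gamma^{-1}w/M$ and $\Gamma\mathbf 1$ are unit vectors with inner product $1/M$.

**Completion.** The function $u(\psi)=p(\sin^2(\psi/2))/M$ is a cosine polynomial of degree $K$ with $|u|\le1$. By the Fejér–Riesz theorem, $1-u^2=|\sigma(e^{i\psi})|^2$ for a real polynomial $\sigma$ of degree at most $2K$. Write $e^{-iK\psi}\sigma(e^{i\psi})=\alpha(\psi)+i\beta(\psi)$. Here $\alpha$ is a cosine polynomial and $\beta$ is a sine polynomial, both of degree at most $K$. Define
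$$U=u\,e+\alpha\,e^\perp,\qquad V=(\beta,0),$$
where $e^\perp$ is a unit vector orthogonal to $e$.

The unit vector $U(0)$ has inner product $1/M$ with $e$. We may therefore choose the sign of $e^\perp$ so that $U(0)=\Gamma\mathbf 1$. Lemma 1 writes $(U,V)$ as $K$ rotations applied to $(\Gamma\mathbf 1,0)$.

**One round.** Run (2C) on $f(x)=\lambda x^2/2$ from $x^0=1$, with $\lambda=\sin^2\phi$ and $0<\phi<\pi/2$. Let $x,v\in\mathbf R^2$ collect the positions and momenta of the two copies. A round gives
$$x^+=\cos^2\!\phi\,(x+Bv),\qquad v^+=\cos^2\!\phi\,Bv-\sin^2\!\phi\,x .$$
In the coordinates $(\Gamma x,\ \cot\phi\,\Gamma v)\in\mathbf R^4$, this map is
$$\cos\phi\cdot\widehat R_\phi\,[O],\qquad\text{where }\ \widehat R_\phi=R_\phi\otimes I_2,\quad[O]=\operatorname{diag}(I_2,O).$$
The initial state is $(\Gamma\mathbf 1,0)$.

**Two rounds.** Given $\xi$ and $\eta$, choose an orthogonal $O$ with $O\eta=\xi$, and let $\Sigma=2\xi\xi^\top-I$. Consider $[\Sigma]\widehat R_\phi[\Sigma]\widehat R_\phi$. On the plane spanned by $(\xi,0)$ and $(0,\xi)$, it acts as $R_{2\phi}$. On the orthogonal plane, $[\Sigma]$ acts as $\operatorname{diag}(1,-1)$, so the product is $R_{-\phi}R_\phi=I$. Therefore
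$$G_{\xi,\eta}(2\phi)=[O^\top\Sigma]\,\widehat R_\phi\,[\Sigma]\,\widehat R_\phi\,[O].$$

Substitute this identity for each of the $K$ rotations and merge adjacent bracketed factors. Drop the leftmost one, which does not affect positions. This produces $2K$ orthogonal matrices, independent of $\phi$, for which $\Gamma x^{2K}=\cos^{2K}\!\phi\;U(2\phi)$. Hence
$$\bar x=w^\top x^{2K}=M\cos^{2K}\!\phi\;e^\top U(2\phi)=(1-\lambda)^Kp(\lambda).$$
This holds for all $\lambda\in(0,1)$, so it identifies the residual polynomial. $\blacksquare$

### B.3 Proof of Theorem 2

Schur's inequality [23, Section 5.1] states that a polynomial $P$ of degree less than $n$ satisfies $\max|P(c)|\le n\max|P(c)|\sqrt{1-c^2}$, with both maxima over $[-1,1]$. For $P(c)=p(1-c^2)$, it gives
$$M(p)^2\le2(2K+1)^2\,W_Q(p). \tag{2}$$

After $n$ steps, FISTA has gap at most $2/(n+1)^2$ [11, Theorem 4.4]. With $n=4K+1$, Theorem 1 and (2) give
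$$W(p^\sharp)\le\frac{2M(p)^2}{(4K+2)^2}\le W_Q(p).$$
The number of steps is at most $(4K+1)+(4K-1)=8K$.

The momentum coefficients of FISTA lie in $[0,1]$. By (1), the quantity $F(x^k)+\frac12\|x^k-x^{k-1}\|^2$ does not increase along its iterates. Its residual polynomial $r$ therefore satisfies $|r|\le1$ on $[0,1]$. The residual polynomial of $p^\sharp$ is $r(\lambda)(1-\lambda)^{\deg p}p(\lambda)$, whose modulus is at most $|p(\lambda)|$ on $[0,1]$. Diagonalizing $Q$ gives $\ell(p^\sharp,z)\le\ell(p,z)$. $\blacksquare$

*Proof of Remark 1.* Outside an interval, Chebyshev polynomials grow fastest among polynomials of the same degree and maximum norm on that interval. Applied to $[\mu,1]$, this gives
$$M(p)\le\gamma\Big(\frac{1+\sqrt\mu}{1-\sqrt\mu}\Big)^K\le\gamma\,(1-\sqrt\mu)^{-2K}.$$
Replace FISTA by $4K$ steps with constant momentum $(1-\sqrt\mu)/(1+\sqrt\mu)$. These multiply the gap by at most $2(1-\sqrt\mu)^{4K}$ [12, Theorem 10.42]. The rest of the proof is unchanged. $\blacksquare$

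### B.4 Proof of Theorem 3(i)

For a smooth instance and points $y_k$, write
$$g_k=\nabla f(y_k),\qquad u_k=y_k-g_k,\qquad\hat f_k=f(y_k)-F^\star-\tfrac12\|g_k\|^2 .$$
The smooth convex interpolation inequalities [8, Theorem 4] then read
$$\hat f_j\ge\hat f_k+\langle g_k,u_j-u_k\rangle . \tag{3}$$
Conversely, every finite family satisfying (3) comes from a convex function with $1$-Lipschitz gradient.

**Lemma 2.** For every $p\in\mathcal P_K$, there are $t_1,\dots,t_K\ge0$ with $\big|\prod_k(1-t_k\lambda)\big|\le|p(\lambda)|$ for all $\lambda\ge0$.

*Proof.* Write $p=\prod_k(1-\omega_k\lambda)$ with complex $\omega_k$, and take $t_k=\max\{\operatorname{Re}\omega_k,0\}$. The inequality holds factor by factor. $\blacksquare$

**Lemma 3.** There is an absolute constant $c_0$ with the following property. Let $K\ge1$ and $p\in\mathcal P_K$ with $M(p)=1$. Some method with at most $\sqrt2K+2$ steps multiplies the gap of every smooth instance by at most $2$, and its residual polynomial $q$ satisfies
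$$|q(\lambda)|\le|p(\lambda)|+c_0K\lambda,\qquad\lambda\in[0,1].$$

*Proof.* **Resampling.** The even function $\Phi(\psi)=p(\sin^2(\psi/\sqrt2))$ is bounded by $1$ and has frequencies in $[-\sqrt2K,\sqrt2K]$. Define
$$\widetilde\Phi(\psi)=\sum_{j\in\mathbf Z}\Phi(\psi+j\pi)\,\frac{\sin^2\psi}{(\psi+j\pi)^2}.$$
The weights are nonnegative and sum to one. Hence $|\widetilde\Phi|\le1$ and
$$|\widetilde\Phi(\psi)-\Phi(\psi)|\le2\big(1-\sin^2\psi/\psi^2\big)\le\psi^2 .$$

The Fourier transform of $\Phi(\psi)\sin^2\psi/\psi^2$ vanishes at frequencies of modulus at least $\sqrt2K+2$. Its values at the even integers are proportional to the Fourier coefficients of the even, $\pi$-periodic function $\widetilde\Phi$. So $\widetilde\Phi(\psi)=P_0(\sin^2\psi)$ for some $P_0\in\mathcal P_D$, where $D=\lceil K/\sqrt2\rceil$.

Let $P$ be the polynomial that Lemma 2 associates with $P_0$. For $\psi=\sqrt2\arcsin\sqrt\lambda$, we have $\Phi(\psi)=p(\lambda)$ and $\psi^2\le5\lambda$. Thus
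$$|P(\sin^2\psi)|\le|p(\lambda)|+5\lambda . \tag{4}$$

**Completion.** We have $|P|\le1$ on $[0,1]$ and $P\ge1$ on $(-\infty,0]$. The polynomial $(1-P(1-c^2)^2)/(1-c^2)$ is therefore nonnegative for all real $c$. It equals $\alpha(c)^2+\beta(c)^2$ for real polynomials of degree at most $2D-1$. Lemma 1 applies to
$$U=P(\sin^2\psi)\in\mathbf R,\qquad V=\sin\psi\,\big(\alpha(\cos\psi),\beta(\cos\psi)\big)\in\mathbf R^2 .$$
Since $G_{-1,\eta}=G_{1,-\eta}$, it writes $(U,V)$ as $n\le2D$ rotations $G_{1,\eta_k}(\psi)$ applied to $(1,0)$. If $n=0$, we return $x^0$, and (4) proves the lemma. Assume $n\ge1$.

**The method.** Keep a point $u_k$ and a pair of vectors $v_k\in(\mathbf R^d)^2$, starting from $u_0=x^0$ and $v_0=0$. For $k=1,\dots,n$, set
$$y_k=u_{k-1}+\sqrt2\,\eta_k^\top v_{k-1},\qquad u_k=y_k-g_k,\qquad v_k=v_{k-1}-\sqrt2\,\eta_kg_k,$$
and return $u_n$. Expanding the square gives
$$\tfrac12\|v_k\|^2-\tfrac12\|v_{k-1}\|^2=-\langle g_k,u_k-u_{k-1}\rangle .$$
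By (3), the quantity $\hat f_k+\frac12\|v_k\|^2$ is nonincreasing for $k\ge1$. Its first value is $f(x^0)-F^\star+\frac12\|g_1\|^2\le2(f(x^0)-F^\star)$. Smoothness gives $f(u_n)-F^\star\le\hat f_n$. This proves the bound on the gap, and hence $|q|\le\sqrt2$ on $[0,1]$.

**The residual.** On $f(x)=\lambda x^2/2$ with $\lambda>0$, use the coordinates $(u,v/\sqrt\lambda)$. Step $k$ acts on the plane of $G_{1,\eta_k}$ by
$$\begin{pmatrix}1-\lambda&(1-\lambda)\sqrt{2\lambda}\\-\sqrt{2\lambda}&1-2\lambda\end{pmatrix}$$
and fixes the remaining coordinate. Since $\psi=\sqrt{2\lambda}+O(\lambda^{3/2})$, this matrix is within $c\lambda$ of $R_\psi$ in operator norm, for an absolute constant $c$.

If $cn\lambda\le1$, then
$$|q(\lambda)-P(\sin^2\psi)|\le(1+c\lambda)^n-1\le2cn\lambda .$$
Otherwise, $|q(\lambda)|\le\sqrt2\le2cn\lambda$. Together with (4) and $n\le4K$, this proves the lemma. $\blacksquare$

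*Proof of Theorem 3(i).* Constants in this proof depend only on $C$ and $\delta$. By Lemma 2, we may assume $p=\prod_k(1-t_k\lambda)$ with $t_k\ge0$. By (2), $M(p)\le M_0:=3\sqrt{2C}$. Markov's inequality [23, Section 5.1] gives
$$\sum_kt_k=|p'(0)|\le2M_0K^2 .$$

Put $\lambda_0=2C/K^2$. Factor $p=p_{\rm long}\,p_{\rm short}$, where $p_{\rm long}$ collects the factors with $t_k>2/\lambda_0$. There are at most $J=\lfloor2CM_0\rfloor$ of them.

We claim that $M(p_{\rm short})=1$. For $0\le\lambda\le\lambda_0$, every short factor has modulus at most $1$. For $\lambda_0\le\lambda\le1$, every long factor has modulus at least $1$, and $p(\lambda)^2\le\lambda_0/\lambda\le1$. This proves the claim.

Next, let $j=\lfloor\delta K/(16(J+2))\rfloor$ and $\tilde p=p_{\rm long}\,\chi_j^{2J+4}$. Its degree is at most $J+\delta K/8$. On $[0,1]$,
$$|p_{\rm long}(\lambda)|\le(1+2M_0K^2\lambda)^J,\qquad\chi_j(\lambda)^2\le\min\Big\{1,\frac1{(2j+1)^2\lambda}\Big\}.$$
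Since $2j+1\ge\delta K/(16(J+2))$, there is a constant $C_1$ with $|\tilde p(\lambda)|\le C_1(1+K^2\lambda)^{-2}$.

Let $\theta$ run $\lceil\delta K/2\rceil$ steps of FISTA, then the method of Theorem 1 for $\tilde p$ (if $\tilde p$ is nonconstant), and then the method of Lemma 3 for $p_{\rm short}$. It has at most $(\sqrt2+\delta)K+4J+3$ steps, and $W_S(\theta)\le16C_1^2/(\delta K)^2$. Finally,
$$\sqrt\lambda\,|p_\theta(\lambda)|\le\sqrt\lambda\,|\tilde p(\lambda)|\big(|p_{\rm short}(\lambda)|+c_0K\lambda\big)\le\sqrt\lambda\,|p(\lambda)|+\frac{c_0C_1}{K^2}.$$
Squaring and using $\sqrt\lambda\,|p(\lambda)|\le\sqrt{2C}/K$ gives $\lambda p_\theta^2\le\lambda p^2+O(K^{-3})$ uniformly on $[0,1]$. Diagonalizing $Q$ completes the proof. $\blacksquare$

### B.5 Proof of Theorem 3(ii)

We show that robustness limits the growth of the residual polynomial at negative curvatures. This in turn limits the density of its zeros.

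Let $\theta\in\Theta_{n-1}$ with $W_S(\theta)<\rho$. After adding unused calls if necessary, let $y_1,\dots,y_{n-1}$ be its queries and $y_n$ its output. Take $x^\star=0$. In the notation of (3), $u=x^0\mathbf 1-Hg$, where $H$ is lower triangular with unit diagonal.

**Lemma 4.** There is an $n\times n$ matrix $\Lambda$ such that
$$g^\top\Lambda\,(t\mathbf 1-Hg)\le\rho\,t^2\qquad\text{for all }t\in\mathbf R,\ g\in\mathbf R^n. \tag{5}$$
Its off-diagonal entries are nonpositive, its row sums are nonnegative, and its column sums are positive. Its last column sum is at least $1$.

*Proof.* Consider the SDP whose variables are the values $\hat f_k$ and the Gram matrix of $(x^0,g_1,\dots,g_n)$. Impose $\|x^0\|^2\le1$ and (3) for all distinct $j,k\in\{\star,1,\dots,n\}$, with $u_\star$, $g_\star$, and $\hat f_\star$ equal to zero.

The constraints involving $\star$ give $0\le\hat f_k\le\langle g_k,u_k\rangle$, and hence $\|g_k\|\le\|y_k\|$. By induction on $k$, the feasible set is compact. It is nonempty, and by interpolation $\hat f_n\le W_S(\theta)$ on it. So the maximum of $\hat f_n+\epsilon\sum_k\hat f_k$ is below $\rho$ for some $\epsilon>0$.

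An SDP with a nonempty compact feasible set has no duality gap [25, Theorem 30.4]. Thus there are $\alpha_{jk}\ge0$ such that, for all values and vectors,
$$\hat f_n+\epsilon\sum_k\hat f_k+\sum_{j\ne k}\alpha_{jk}\big(\hat f_j-\hat f_k-\langle g_k,u_j-u_k\rangle\big)\le\rho\|x^0\|^2 .$$

Set $\Lambda_{kj}=-\alpha_{jk}$ for $j\ne k$, and $\Lambda_{kk}=\sum_{j\ne k}\alpha_{jk}$, where the sum includes $j=\star$. Row $k$ sums to $\alpha_{\star k}$. The coefficient of each $\hat f_k$ above must vanish, so column $k$ sums to $\epsilon+\alpha_{k\star}+\mathbf 1_{k=n}$. The remaining terms give (5). $\blacksquare$

We record three consequences. First,
$$u^\top\Lambda u=\frac12\sum_{j\ne k}|\Lambda_{kj}|(u_j-u_k)^2+\frac12\sum_k(\Lambda\mathbf 1+\Lambda^\top\mathbf 1)_k\,u_k^2\ \ge\ \frac12u_n^2, \tag{6}$$
and this form is positive definite.

Second, all principal minors of $\Lambda$ are therefore positive. Gaussian elimination gives $\Lambda=X^\top Y$, where $X$ and $Y$ are lower triangular with the same positive diagonal. The matrices $A=XY^{-1}$ and $B=YHX^{-1}$ are lower triangular with unit diagonal. They satisfy $(Yu)^\top A(Yu)=u^\top\Lambda u$. With $b=Xg$, inequality (5) becomes
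$$\rho\,t^2-b^\top(t\,Y\mathbf 1-Bb)\ge0\qquad\text{for all }t,b. \tag{7}$$

Third, we use the directed matrix-tree theorem [26]. It expresses a determinant as a polynomial with nonnegative coefficients in the row sums and the negatives of the off-diagonal entries. These quantities are nonnegative for $\Lambda$ and at least as large for $\Lambda+\Lambda^\top$. Hence $\det(\Lambda+\Lambda^\top)\ge\det\Lambda=(\det Y)^2$, which gives
$$\det\frac{A+A^\top}2\ge2^{-n}. \tag{8}$$

**Lemma 5.** For $0<s<1$ and $\tau=2s/(1-s)$,
$$\tfrac12s^2\,p_\theta(-s^2)^2\le\rho\,\big(1+\sqrt2\,\tau+\tau^2\big)^n .$$

*Proof.* Run the scalar recursion with $x^0=1$ and $g_k=-s^2y_k$. Then $y_n=p_\theta(-s^2)$, $u=(1+s^2)y$, and $g=-\kappa^2u$, where $\kappa=s/\sqrt{1+s^2}\le s$. The vectors $a=Yu$ and $b=Xg$ satisfy
$$a=Y\mathbf 1-Bb,\qquad b=-\kappa^2Aa .$$

Write $(A+A^\top)/2$ as the Gram matrix of unit vectors $\gamma_1,\dots,\gamma_n$, and put $\zeta_k=\sum_{j\le k}a_j\gamma_j$. Then
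$$b_k=-\kappa^2\big(a_k+2\langle\gamma_k,\zeta_{k-1}\rangle\big),\qquad r_k^2:=\rho-\sum_{j\le k}a_jb_j=\rho+\kappa^2\|\zeta_k\|^2 .$$

Apply (7) with $t=1$ to the vector $(b_1,\dots,b_{k-1},\sigma,0,\dots,0)$. Since $B$ is lower triangular with unit diagonal, this gives
$$r_{k-1}^2-\sigma(a_k+b_k-\sigma)\ge0\qquad\text{for all }\sigma\in\mathbf R .$$
Hence $|a_k+b_k|\le2r_{k-1}$. Substituting $b_k$ and using $\kappa\|\zeta_{k-1}\|\le r_{k-1}$, we get $(1-\kappa^2)|a_k|\le2(1+\kappa)r_{k-1}$. Thus $\kappa|a_k|\le\tau r_{k-1}$.

Let $c_k$ be the norm of the projection of $\gamma_k$ onto the span of $\gamma_1,\dots,\gamma_{k-1}$. Then
$$r_k^2=r_{k-1}^2+2\kappa^2a_k\langle\gamma_k,\zeta_{k-1}\rangle+\kappa^2a_k^2\le r_{k-1}^2\,(1+2\tau c_k+\tau^2).$$
The determinant in (8) equals $\prod_k(1-c_k^2)$. By the arithmetic–geometric mean inequality, the average of the $c_k^2$ is at most $1/2$. So the average of the $c_k$ is at most $1/\sqrt2$. A second use of the same inequality gives
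$$r_n^2\le\rho\,(1+\sqrt2\,\tau+\tau^2)^n .$$
Finally, (6) gives $r_n^2\ge\kappa^2u^\top\Lambda u\ge\frac12\kappa^2u_n^2\ge\frac12s^2y_n^2$. $\blacksquare$

*Proof of Theorem 3(ii).* Suppose such a family exists, with $W_S(\theta_K)<C/K^2$. Put
$$\Psi_K(\omega)=p_{\theta_K}\big(\sin^2(\omega/K)\big).$$
By (2), these functions are bounded on the real line by a common constant $M'$. They are trigonometric polynomials with frequencies in $[-2c,2c]$, so $|\Psi_K(\omega)|\le M'e^{2c|\operatorname{Im}\omega|}$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $\Psi$ of exponential type with $\Psi(0)=1$.

Fix an integer $j\ge1$. For $K\ge j$, the polynomial $\chi_K$ vanishes at $\lambda=\sin^2(j\pi/(2K+1))$, which is of order $K^{-2}$. The scalar instance with this curvature and $x^0-x^\star=1$ gives $p_{\theta_K}(\lambda)\to0$. Hence $\Psi(j\pi/2)=0$.

For real $y\ne0$, apply Lemma 5 with $s=\sinh(|y|/K)$, $\rho=C/K^2$, and $n\le cK+1$. In the limit,
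$$|y\,\Psi(iy)|\le\sqrt{2C}\,e^{\sqrt2\,c|y|}.$$

Carlson's theorem [24, Section 9.2] concerns entire functions of exponential type that are $O(e^{b|y|})$ on the imaginary axis for some $b<\pi$. It states that such a function is identically zero if it vanishes at all nonnegative integers. The function $\omega\mapsto\omega\,\Psi(\pi\omega/2)$ meets these conditions with $b=\pi c/\sqrt2$. Thus $\Psi\equiv0$, which contradicts $\Psi(0)=1$. $\blacksquare$

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4

The distributions within total variation $\varepsilon$ of $\mathbf P$ are exactly those of the form $\mathbf P'+\varepsilon\mathbf Q'$. Here $0\le\mathbf P'\le\mathbf P$ has mass $1-\varepsilon$, and $\mathbf Q'$ is any distribution. Hence
$$\mathcal R_\varepsilon(\theta,\mathbf P)=\sup_{\mathbf P'}\int\ell(\theta,z)\,d\mathbf P'(z)+\varepsilon\,W(\theta).$$
The left inequality now follows from Theorem 2. The right one follows from $W(\theta)\ge W_Q(p_\theta)$.

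Each $\ell(\cdot,z)$ is a convex quadratic form, and $\sqrt{W_Q}$ is a norm on polynomials of degree at most $K$. So the objective is finite, convex, and coercive, and it has a minimizer. $\blacksquare$

### C.2 Proof of Theorem 5

The first claim is Theorem 2. The feasible set lies in a ball of radius $\sqrt\rho$ for the norm $\sqrt{W_Q}$, in dimension $K+1$. It therefore contains a $\sqrt{\rho/N}$-net of itself with at most $(1+2\sqrt N)^{K+1}$ points.

At a point of the net, the loss takes values in $[0,\rho]$. Let $R$ and $\hat R$ be its true and empirical means. We use Hoeffding's relative entropy bound [27, Theorem 1], together with the inequality $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$ for Bernoulli laws. They give
$$\Pr\Big(\big|\sqrt{\hat R}-\sqrt R\big|>t\sqrt{\rho/N}\Big)\le2e^{-t^2}.$$

Both $\sqrt R$ and $\sqrt{\hat R}$ are seminorms in $p$ bounded by $\sqrt{W_Q}$. A union bound over the net therefore gives $|\sqrt{\hat R}-\sqrt R|\le\Delta$ on the whole feasible set, with probability at least $1-\beta$. On this event, $\sqrt{R(\hat p)}\le\sqrt{R(p)}+2\Delta$ for every feasible $p$. Theorem 2 gives $\mathcal R(\hat p^\sharp,\mathbf P)\le R(\hat p)$. $\blacksquare$

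### C.3 Proof of Proposition 2

(i) The difference between the two runs follows the method on $\frac12x^\top Qx$, with an additive error of norm at most $\delta$ in each call. For this function, $\sqrt E$ from Appendix B.1 is a seminorm of the state. During the FISTA stage we take one copy of mass one.

An exact round does not increase $\sqrt E$, and neither does the passage from FISTA to (2C). An error enters both the position and the momentum, so the errors of one round add at most $\delta$ to $\sqrt E$. There are $6K+1$ rounds. The difference $e$ of the outputs therefore satisfies
$$\big(\tfrac12e^\top Qe\big)^{1/2}\le M(p)(6K+1)\delta .$$
The triangle inequality and Theorem 2 give the claim.

(ii) For $j\ge1$, the gaps $\Delta_j=F(x_j)-F^\star$ are finite and nonincreasing, by (1) and Theorem 1. Since the minimizer is unique, sublevel sets are bounded, so $\|x_j-x^\star\|\le R$ for some $R$.

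Apply (1) with $y=x_j$ and $x=x_j+t(x^\star-x_j)$. This gives
$$\Delta_{j+1}\le(1-t)\Delta_j+t^2R^2/2\qquad\text{for all }t\in[0,1].$$
Hence $\Delta_j\to0$. By lower semicontinuity and uniqueness, $x_j\to x^\star$.

A block started at $x^\star$ queries only $x^\star$. By the chain rule, its Jacobian there is $(I-Q_\star)^{K+1}p(Q_\star)$. A convergent fixed-point iteration has root-convergence factor at most the spectral radius of its Jacobian at the limit. $\blacksquare$

### C.4 Proof of Proposition 3

Take $f(x)=\delta\sqrt{1+x^2}$ and $x^0=1$, with $0<\delta<1/2$ to be chosen. Let $\theta$ compute
$$g^0=\nabla f(x^0),\qquad g^1=\nabla f(x^0-g^0),\qquad g^2=\nabla f(x^0-2g^0),$$
and return $x^0-t(g^0-2g^1+g^2)$. The second difference vanishes on quadratics, so $p_\theta=1$ and $W_Q(\theta)=1/2$. It is nonzero on our instance, because $f'$ is strictly concave on $(0,\infty)$. Choose $t$ so that the output is $0$.

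Now apply Lemma 4 to $\theta'$, and write $\|u\|_\Lambda^2=u^\top\Lambda u$. The entries of $A$ and $B$ have modulus at most $2$, since both are unit triangular with positive semidefinite symmetric part. By (7), the entries of $Y\mathbf 1$ have modulus at most $2\sqrt\rho$.

By (8), the eigenvalues of $(A+A^\top)/2$ lie in $[(2n)^{-n},n]$. So $\|u\|_\Lambda$ and $\|Yu\|$ are equivalent norms, with constants depending only on $n$. Since $YH=BAY$, there is a constant $c=c(n,\rho)$ such that
$$\|\mathbf 1\|_\Lambda\le c,\qquad\|(H-I)g\|_\Lambda\le c\,\|g\|_\Lambda\quad\text{for all }g .$$

On our instance, $f'$ is $\delta$-Lipschitz and vanishes at $0$. Formula (6) then gives $\|g\|_\Lambda\le\delta\|y\|_\Lambda$. Since $y=\mathbf 1-(H-I)g$,
$$\|y-\mathbf 1\|_\Lambda\le c\,\delta\,\big(c+\|y-\mathbf 1\|_\Lambda\big).$$
Choose $\delta$ small enough, depending only on $n$ and $\rho$. Then (6) gives $|y_n-1|\le\sqrt2\,\|y-\mathbf 1\|_\Lambda\le1/2$, so $\ell(\theta',z)>0$. $\blacksquare$
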